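# An exact threshold for counting periodicities in functional time series with unknown covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how weak the periodic components of a functional time series may be if their number is still to be determined when the covariance operator is unknown. The noise is Gaussian, its serial correlations are Hilbert–Schmidt, and its eigenvalues have a scaling limit, as under polynomial decay. We show that information is carried by *pairs* of periodicities. To a fixed number of separated periodicities we attach an explicit matrix $(I_{kl})$. A BIC-type criterion built from all empirical principal components counts them consistently whenever deleting any $j\ge1$ of them lowers $\sum I_{kl}$ by more than $4j$. For serially independent noise, and coefficient curves spread over many principal components, no basis-free procedure can improve on this condition. Thus periodicities that are undetectable one at a time can be counted together. For $N$ Brownian curves and $r$ equally strong periodicities with a common step shape, the critical amplitude for basis-free procedures is $2r^{-1/4}N^{-3/4}(\log N)^{1/4}$.

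## 1 Introduction

A functional time series is a sequence of curves $Y_1,\dots,Y_N$, often obtained by cutting a long record into segments. A basic question about such data is how many periodic components they contain.

For scalar series, Quinn (1989) and Kavalieris and Hannan (1994) answered this question with information criteria. For curves, Hörmann, Kokoszka and Nisol (2018) tested for a known period. Cerovecki, Characiejus and Hörmann (2020) treated an unknown period through the largest periodogram norm, and proved consistency for amplitudes of larger order than $(\log N/N)^{1/2}$. Sagawa, Liu and Patilea (2026) proposed a stepwise criterion for the number of periodicities, in a model where they all share one shape $\omega(u)$. Their criterion uses the first principal component, and they point out that it may miss small signals and shapes nearly orthogonal to that component.

In this paper, we determine what can be achieved by using every empirical principal component. Fourier coefficients at two frequencies are curves, and their inner product is informative when the two periodicities have similar shapes. A group of $r$ periodicities supplies about $r^2$ such inner products, but costs only $r$ frequency searches. The threshold for counting is therefore collective.

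The closest statistics come from high-dimensional testing. Following Bai and Saranadasa (1996), Li, Aue and Paul (2020) obtained the local power of spectrally weighted tests of a given linear hypothesis. Robinson and Latimer (2025) optimized the weight for Hotelling's test. Our statistic belongs to this family. Those papers treat independent observations, a known design and a dimension comparable to $N$, and they optimize within the family. The combinatorial form of our threshold resembles those for planted submatrices and subgraphs (Butucea and Ingster, 2013; Lee, Pernice, Rajaraman and Zadik, 2025).

There are three contributions, all for Gaussian noise under the assumptions of Section 2. First, we give one criterion which, without knowing the covariance or the shapes, finds every group of periodicities that satisfies an explicit inequality and reports no false frequency. Second, for independent noise and diffuse shapes, and apart from boundary cases, we show that no basis-free procedure can distinguish the remaining periodicities from noise. Third, we evaluate the threshold for polynomially decaying eigenvalues and sufficiently rough shapes. It lies polynomially below $N^{-1/2}$.

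Section 2 introduces the model, Section 3 the criterion, and Section 4 the lower bound. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Trigonometric regression models with weak periodicities

Let $\mathcal H$ be a real separable Hilbert space, such as $L^2([0,1])$. We observe
$$Y_t=\mu+\sum_{k=1}^{r_0}\{\omega_{2k-1}\cos(t\theta_k)+\omega_{2k}\sin(t\theta_k)\}+X_t,\qquad t=1,\dots,N,\tag{2.1}$$
where $\mu,\omega_a\in\mathcal H$ and $\{X_t\}$ is a centred stationary Gaussian sequence. Sagawa et al. (2026) take $\omega_{2k-1}=\alpha_k\omega$ and $\omega_{2k}=\beta_k\omega$. Everything except $r_0$ may depend on $N$. Constants $C,c>0$ do not, and we put
$$\varepsilon=(\log N/N)^{1/2},\qquad \Delta=N^{-1/2}.$$

Let $(\nu_j)$ be an orthonormal eigenbasis of the covariance operator $\Gamma_0$. Its eigenvalues are $\lambda_j$, and $p\le\infty$ of them are positive.

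**Assumption 2.1 (Eigenvalues).** There are $\tau=\tau_N>0$ and a nonzero measure $H$ on $(0,\infty)$ such that $t_j=\lambda_j/\tau\le N^C$, $p/N\to H(0,\infty)\in(0,\infty]$, and
$$\frac1N\sum_{t_j>0}\frac{t_j}{1+t_j}\,\delta_{t_j}\to\frac{t}{1+t}H(dt)$$
weakly as finite measures on $(0,\infty)$.

**Assumption 2.2 (Dependence).** Let $Z_t=(\langle X_t,\nu_j\rangle/\sqrt{\lambda_j})_{\lambda_j>0}$ and $\Psi_h=\mathbb E Z_hZ_0^\top$. Then $\sum_{h\ne0}\|\Psi_h\|_{HS}\le C$, and $\sum_h\Psi_he^{-\mathrm ih\theta}\ge cI$ for all $\theta$.

**Remark.** Assumption 2.1 holds if $\lambda_j\sim\lambda j^{-\gamma}$ with $\gamma>1$, but not under exponential decay. Assumption 2.2 holds for a functional AR(1) process whose operator $\Phi$ makes $\Gamma_0^{-1/2}\Phi\Gamma_0^{1/2}$ Hilbert–Schmidt with operator norm below one. Both hold when an invertible Gaussian ARMA record is cut into segments of length proportional to $N$.

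The size of the signal is described by
$$A_{ab,N}=\frac1{2\varepsilon\tau}\sum_j\langle\omega_a,\nu_j\rangle\langle\omega_b,\nu_j\rangle\delta_{t_j},\qquad e_k=\sum_{a=2k-1}^{2k}\langle\omega_a,(\Gamma_0+\tau)^{-1}\omega_a\rangle .$$

**Assumption 2.3 (Periodicities).** The $\theta_k\in(0,\pi)$ are at distance at least $5\Delta$ from each other and from $0$ and $\pi$. One of the following holds.

- **(W)** For all $a,b$, the measure $(1+t)^{-1}A_{ab,N}$ converges weakly on $[0,\infty)$ to a finite signed measure $(1+t)^{-1}A_{ab}$.
- **(S)** The $e_k$ are all of the same order, and $e_k/\varepsilon\to\infty$.

Case (W) is the critical regime. Case (S) includes a fixed covariance with a common shape and fixed coefficients.

For $s>0$, let $m=m(s)$ be the unique positive solution of the Marčenko–Pastur (1967) equation
$$sm+\int\frac{tm}{1+tm}H(dt)=1.\tag{2.2}$$
By Lemma 2.4 below, $m(s)=\int(x+s)^{-1}F(dx)$ for a probability law $F$ on $[0,\infty)$. Under (W), put
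$$D_{ab}(s)=m(s)^2\int\frac{A_{ab}(dt)}{1+tm(s)} .$$
If some $h_{ab}\in L^2(F)$ satisfies
$$\int \frac{h_{ab}(x)}{x+s}F(dx)=-D_{ab}(s)\quad\text{for all }s>0,\tag{2.3}$$
let $J_{ab}=J(A_{ab})=\int h_{ab}^2\,dF$. Otherwise let $J_{ab}=\infty$. The *information* of a pair, and of a set $S\subset\{1,\dots,r_0\}$, are
$$I_{kl}=\sum_{a=2k-1}^{2k}\ \sum_{b=2l-1}^{2l}J_{ab},\qquad \mathcal I(S)=\sum_{k,l\in S}I_{kl}.$$
They are unchanged if $\tau$ is multiplied by a constant.

**Lemma 2.4.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) The empirical eigenvalue law of $(\langle X_s,X_t\rangle/(N\tau))_{s,t\le N}$ converges in probability to a law $F$ with transform $m$, and $F(\{0\})\le\{1-H(0,\infty)\}_+$.*

*(ii) Under (W), with the supremum taken over finite real sequences $(\alpha_n)_{n\ge1}$ and $0/0=0$,*
$$J_{ab}=\sup_\alpha\frac{\{\sum_n\alpha_nD_{ab}(n)\}^2}{\operatorname{Var}_F\{\sum_n\alpha_n/(x+n)\}} .$$

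## 3 Joint selection of the number of periodicities

Let $G=(\langle Y_s-\bar Y,Y_t-\bar Y\rangle/N)_{s,t\le N}$. Its positive eigenvalues are those of the empirical covariance operator, and the corresponding eigenvectors are the normalized score series. Let $\hat\tau$ be the largest power of two not exceeding the median positive eigenvalue. Put
$$K=\lceil\log\log N\rceil,\qquad f_n(x)=\frac{\hat\tau}{x+n\hat\tau},\quad n=1,\dots,K.$$
Let $\hat C$ be the covariance matrix of $(f_1,\dots,f_K)$ under the empirical law of the $N$ eigenvalues of $G$. For $u,v\in\mathbb R^N$, define
$$T(u,v)=\Bigl(u^\top f_n(G)v-u^\top v\,\frac{\operatorname{tr}f_n(G)}N\Bigr)_{n\le K},\qquad |T|_*^2=T^\top(\hat C+K^{-1}I)^{-1}T.$$

Candidate frequencies lie on the grid of mesh $1/(N\log N)$ in $[\Delta,\pi-\Delta]$. For a set $\Theta$ of them, let $(v_a)$ be an orthonormal basis of the span of the centred vectors $(\cos t\theta)_t$ and $(\sin t\theta)_t$, $\theta\in\Theta$. The quantity
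$$Q(\Theta)=\frac N2\sum_{a,b}|T(v_a,v_b)|_*^2,\qquad Q(\emptyset)=0,$$
does not depend on the choice of basis. Our criterion is
$$\varphi(\Theta)=-\frac{Q(\Theta)}N+\Bigl(2+\frac1K\Bigr)|\Theta|\frac{\log N}N.\tag{3.1}$$

**Algorithm 1.** Fix an upper bound $\bar r\ge r_0$.

- **Step 1.** If $\max_\theta Q(\{\theta\})>(\log N)^2$, let $\hat\Theta$ be a largest $3\Delta$-separated subset of $\{\theta:Q(\{\theta\})>(\log N)^{3/2}\}$.
- **Step 2.** Otherwise, let $\hat\Theta$ minimize (3.1) over $\Delta$-separated sets of at most $\bar r$ frequencies.
- **Output.** $\hat r=|\hat\Theta|$.

Step 1 only serves to handle strong signals. Under (W), call $S$ *self-supporting* if
$$\sum_{(k,l)\in S^2\setminus S_0^2}I_{kl}>4(|S|-|S_0|)\quad\text{for every }S_0\subsetneq S.\tag{3.2}$$

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold. With probability tending to one, the elements of $\hat\Theta$ lie within $\Delta$ of distinct true frequencies. The set of their indices contains every self-supporting set under (W), and equals $\{1,\dots,r_0\}$ under (S).*

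*In particular, $\mathbb P(\hat r=r_0)\to1$ under (S), and also under (W) if $\{1,\dots,r_0\}$ is self-supporting.*

## 4 Optimality of the criterion

Call a procedure *basis-free* if it depends on the data only through the inner products $\langle Y_s,Y_t\rangle$. This covers periodogram norms, and procedures based on any number of empirical principal component scores, up to their signs. Such a procedure may be randomized, and may be tailored to the true parameters.

The measures $A_{ab}$ do not register a signal carried by a few leading components. A lower bound therefore needs the signal to be spread out.

**Assumption 4.1 (Diffuse shapes).** Let $d_j=\frac N{2\tau}\min(t_j,t_j^{-1})\sum_a\langle\omega_a,\nu_j\rangle^2$. Then $\max_jd_j=O(N^{-c})$ and
$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1{\log N}\sum_jd_j^2\,\mathbf 1\{t_j\notin[1/L,L]\text{ or }d_j>L\varepsilon\}=0.$$
In addition, one of the following holds:

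- $H(0,\infty)=\infty$, and $A_{aa}(\{0\})=0$ for all $a$;
- for some fixed $\delta>0$, every $\omega_a$ is orthogonal to all $\nu_j$ with $t_j<\delta$.

Fix disjoint closed intervals of positive length in $(0,\pi)$, one for each $k$. Draw the $\theta_k$ independently and uniformly from the Fourier frequencies $2\pi j/N$ in these intervals.

**Theorem 4.2.** *Let the $X_t$ be independent and $\mu=0$. Suppose Assumptions 2.1, 2.3(W) and 4.1 hold, and that all $I_{kl}$ are finite. Let $S$ be a maximizer of $\mathcal I(S)-4|S|$ of largest cardinality. There are random $2r_0\times2r_0$ matrices $\Omega_N=I+O_p(N^{-1/2})$, independent of the noise and the frequencies, for which the following two models are asymptotically indistinguishable:*

*(a) model (2.1) with all $r_0$ periodicities, and coefficient curves $\sum_b(\Omega_N)_{ab}\,\omega_b$;*

*(b) model (2.1) with only the periodicities in $S$, and independent Gaussian noise with covariance*
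$$\Gamma_0+\frac12\sum_{k\notin S}(\omega_{2k-1}\otimes\omega_{2k-1}+\omega_{2k}\otimes\omega_{2k}).$$

*Precisely, the total variation distance between the two laws of $(\langle Y_s,Y_t\rangle)_{s,t}$ tends to zero, even conditionally on $(\theta_k)_{k\in S}$.*

*Consequently, if an inequality in (3.2) is strictly reversed for the full set $\{1,\dots,r_0\}$, no basis-free estimator of the number of periodicities is consistent in both models.*

The perturbations in (a) and (b) leave $H$, and the limits $A_{ab}$ of the periodicities present, unchanged. If the maximizer $S$ is unique, it is self-supporting. In that case Algorithm 1 finds all of $S$, and the other periodicities cannot be told from noise.

**Remark.** Suppose $\mathcal H$ is finite-dimensional, of any dimension depending on $N$, as for curves recorded on a grid. Apply a Haar rotation of $\mathcal H$ in both models. The conditional law of the data given their inner products is then the same in both. Hence the lower bound applies to *all* estimators, in the minimax sense over the unknown eigenfunctions. A procedure that knows the eigenfunctions may do better.

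## 5 Examples

We return to a common shape: $\omega_{2k-1}=\alpha_k\omega$ and $\omega_{2k}=\beta_k\omega$, with amplitudes $\rho_k=(\alpha_k^2+\beta_k^2)^{1/2}$. Let $\Gamma_0$ and $\omega$ be fixed, with $\Gamma_0$ injective. Assume that, for some $\gamma>1$ and $1/2<\chi<\gamma$,
$$\lambda_j\sim\lambda j^{-\gamma},\qquad \frac{\langle\omega,\nu_j\rangle^2}{\lambda_j}\le Cj^{\chi-1},\qquad\sum_{j\le n}\frac{\langle\omega,\nu_j\rangle^2}{\lambda_j}\sim n^\chi.\tag{5.1}$$
The last relation fixes the scale of $\omega$. Put $g=\chi/\gamma$ and $C_g=\pi g/\sin(\pi g)$. With $\tau=\lambda N^{-\gamma}$, equation (2.2) becomes $sm+C_{1/\gamma}m^{1/\gamma}=1$. Let $m_x=m(-x-\mathrm i0)$ and
$$J=C_g^2\int\Bigl(\frac{\operatorname{Im}m_x^{1+g}}{\operatorname{Im}m_x}\Bigr)^2F(dx).$$

**Corollary 5.1.** *Suppose (5.1) and Assumption 2.2 hold, the frequencies are separated as in Assumption 2.3, and*
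$$\frac{\rho_k^2N^{\chi+1/2}}{2\sqrt{\log N}}\to\varrho_k,\qquad \infty>\varrho_1\ge\dots\ge\varrho_{r_0}>0.$$
*Then $0<J<\infty$ and $I_{kl}=J\varrho_k\varrho_l$. Algorithm 1 is consistent if*
$$J\Bigl\{\Bigl(\sum_{l\le r_0}\varrho_l\Bigr)^2-\Bigl(\sum_{l\le k}\varrho_l\Bigr)^2\Bigr\}>4(r_0-k)\quad\text{for }k=0,\dots,r_0-1 .$$
*If one of these inequalities is strictly reversed and the noise is independent, basis-free counting is impossible in the sense of Theorem 4.2. For $\gamma=2$ and $\chi=1$, we have $J=1$.*

For instance, let the $X_t$ be independent standard Brownian motions, and let $\omega=\mathbf 1_{[u_0,1]}$ with $0<u_0<1$. Then $\langle\omega,\nu_j\rangle^2/\lambda_j=2\cos^2\{(j-\frac12)\pi u_0\}$, so (5.1) holds with $\gamma=2$ and $\chi=1$. For $r_0$ equal amplitudes, the threshold is
$$\rho^*=2\,r_0^{-1/4}N^{-3/4}(\log N)^{1/4}.$$
Sixteen such periodicities can thus be counted at just over half the amplitude needed to detect one of them alone.

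## 6 Conclusion

For Gaussian curves with unknown covariance and diffuse periodic shapes, the periodicities accessible to basis-free methods are described by maximizing $\mathcal I(S)-4|S|$. Criterion (3.1) reaches this limit with a penalty factor tending to two. The upper bound allows Hilbert–Schmidt serial dependence, while the lower bound is proved for independent curves.

The results are asymptotic. They do not cover equality in (3.2) or non-Gaussian noise. Step 2 examines of order $(N\log N)^{\bar r}$ sets, and we do not know whether a much faster search has the same threshold.

## Appendix A: Resolvent estimates and proof of Lemma 2.4

Rescale so that $\tau=1$, and write $\Sigma=\Gamma_0$. We pass to subsequences freely. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$. We write $\xi=O_*(a_N)$ if, for every $q$, there is $C$ such that $\mathbb P(|\xi|>Ca_N)=O(N^{-q})$. These bounds are uniform in $s,s'\ge1$ and in the deterministic subspaces involved.

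We use the standard inequality, for a standard Gaussian vector $\xi$ and symmetric $B$,
$$\mathbb P\bigl(\xi^\top B\xi-\operatorname{tr}B>2\|B\|_{HS}\sqrt x+2\|B\|x\bigr)\le e^{-x}.\tag{A.1}$$

Let $X=Z\Sigma^{1/2}$ have rows $X_t$. The array $Z$ has covariance $I+E$, where $E=\sum_{h\ne0}L_h\otimes\Psi_h$ and $L_h$ is the $N\times N$ shift by $h$. By Assumption 2.2, $cI\le I+E\le CI$.

For a subspace $\mathcal V\subset\mathbb R^N$ with projection $P_{\mathcal V}$, put
$$S_{\mathcal V}=X^\top(I-P_{\mathcal V})X/N,\qquad\tilde R_{s,\mathcal V}=(S_{\mathcal V}+s)^{-1},\qquad B_{s,\mathcal V}=\Sigma^{1/2}\tilde R_{s,\mathcal V}\Sigma^{1/2}.$$
We omit the subscript when $\mathcal V=\{0\}$.

**Lemma A.1.** *Let $\mathcal V$ be deterministic, of bounded dimension, with orthonormal basis $(v_a)$. Put $\zeta_a=Z^\top v_a$.*

*(i) W.o.p., $\tilde R_{s,\mathcal V}\le C(\Sigma+1)^{-1}$. Hence $\|B_{s,\mathcal V}\|\le C$ and $\operatorname{tr}B_{s,\mathcal V}\le CN$.*

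*(ii) There are independent standard Gaussian sequences $\xi_a$, independent of $(I-P_{\mathcal V})Z$, with the following property. If $B$ and $y$ are functions of $(I-P_{\mathcal V})Z$, and $B$ has operator norm at most $C$ and trace norm at most $CN$, then*
$$\frac{\zeta_a^\top B\zeta_b}N=\frac{\xi_a^\top B\xi_b}N+O_*(N^{-1/2})=\delta_{ab}\frac{\operatorname{tr}B}N+O_*(\varepsilon),\qquad\zeta_a^\top y=O_*(\|y\|\sqrt{\log N}).$$

*Proof.* (i) Split the coordinates into a head $\{t_j>L\}$ and the rest. Given $\delta\in(0,1)$, the head has at most $\delta N$ elements when $L$ is large. Gaussian norm bounds give, w.o.p., $\|Z_{\rm head}\|\le C\sqrt N$ with $C$ independent of $L$, and $\|X_{\rm rest}\|\le C_L\sqrt N$.

For a unit vector $y$ in the head, $\|(I-P_{\mathcal V})Zy\|\ge c\sqrt N$ except with probability $e^{-cN}$. When $\delta$ is small, a net of size $C^{\delta N}$ makes this uniform in $y$. Therefore
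$$c\|\Sigma^{1/2}y_{\rm head}\|\le\|S_{\mathcal V}^{1/2}y\|+C_L\|y\|\quad\text{for all }y,$$
which proves (i).

(ii) We have $\|E(v_a\otimes I)\|_{HS}\le C$. Gaussian conditioning therefore represents the stacked rows as $\zeta=\zeta^0+(I+\Psi')\xi$. Here $\|\Psi'\|_{HS}\le C$, and the conditional mean $\zeta^0$ is Gaussian with $\mathbb E\|\zeta^0\|^2\le C$. Thus $\|\zeta^0\|=O_*(\sqrt{\log N})$.

The additional quadratic form in $\xi$ created by $\Psi'$ has Hilbert–Schmidt norm $O(1)$ and trace $O(\|B\|_{HS})=O(\sqrt N)$. Now apply (A.1) and the Gaussian tail bound. ∎

Let $R^\circ_s=(XX^\top/N+s)^{-1}$, $\hat m_s=\operatorname{tr}R_s^\circ/N$, $\phi_s=1+\operatorname{tr}B_s/N$ and $g_s=1/(s\phi_s)$.

**Lemma A.2.** *(i) For a deterministic unit vector $v$, $v^\top R_s^\circ v=g_s+O_*(\varepsilon)$. Also $\hat m_s=g_s+O_*(\varepsilon)$ and $\mathbb E(\hat m_s-g_s)^2\le C/N$.*

*(ii) $\operatorname{tr}(R^\circ_sR^\circ_{s'})/N-g_sg_{s'}=ss'g_s^2g_{s'}^2\operatorname{tr}(B_sB_{s'})/N+O_*(\varepsilon)$.*

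*(iii) For fixed $s$, $g_s\to m(s)$ in probability. Uniformly over deterministic $w$ with $w^\top(\Sigma+1)^{-1}w\le1$,*
$$w^\top\tilde R_sw=s^{-1}w^\top\{1+m(s)\Sigma\}^{-1}w+o_p(1).$$

*Proof.* (i) Let $\mathcal V$ be spanned by $v$, and put $x=X^\top v$ and $q_s=x^\top\tilde R_{s,\mathcal V}x/N$. Block inversion gives
$$v^\top R_s^\circ v=\frac1{s(1+q_s)},\qquad\tilde R_sx=\frac{\tilde R_{s,\mathcal V}x}{1+q_s},$$
$$(I-P_{\mathcal V})R_s^\circ v=-(v^\top R_s^\circ v)(I-P_{\mathcal V})X\tilde R_{s,\mathcal V}x/N.$$
By Lemma A.1(i), removing finitely many rows changes each operator below by one of bounded rank and norm. The first identity and Lemma A.1(ii) now give (i). The statements about $\hat m_s$ follow by averaging over an orthonormal basis.

(ii) Averaged over a basis, the third identity shows that the left side of (ii) equals
$$g_sg_{s'}\operatorname{tr}(\Sigma\tilde R_sS\tilde R_{s'})/N+O_*(\varepsilon).$$
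This normalized trace is the average over the basis of $x^\top\tilde R_{s'}\Sigma\tilde R_sx/N$. By the second identity, each term equals $ss'g_sg_{s'}\operatorname{tr}(B_sB_{s'})/N+O_*(\varepsilon)$.

(iii) Since $t_j\le N^C$, the exceptional event of Lemma A.1(i) is negligible in expectations. Off that event, the gradients of $\hat m_s$ and $w^\top\tilde R_sw$ with respect to $Z$ have norm $O(N^{-1/2})$. By the Gaussian Poincaré inequality, both variables concentrate around their means.

Put $\bar m=\mathbb E\hat m_s$, which is bounded below by (i). The vectors
$$y_0=\Sigma^{1/2}(s+s\bar m\Sigma)^{-1}w,\qquad y=\Sigma^{1/2}\tilde R_sw$$
are bounded, and the resolvent identity gives
$$w^\top\{\tilde R_s-(s+s\bar m\Sigma)^{-1}\}w=s\bar m\,y_0^\top y-\frac1N\sum_t(Z_t^\top y_0)(Z_t^\top y).$$
Integrate by parts in the factor $Z_t^\top y_0$, using $dy=-B_s(dZ^\top Z+Z^\top dZ)y/N$ and $ZB_sZ^\top/N=I-sR_s^\circ$. The expectation of the last average becomes
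$$\mathbb E[s\hat m_s\,y_0^\top y]+s\sum_{h\ne0}\mathbb E\Bigl[(\Psi_hy_0)^\top y\,\frac{\operatorname{tr}(L_hR_s^\circ)}N\Bigr]+O(N^{-1}).$$
The remainder is bounded by $N^{-2}\sum_h\mathbb E\|ZB_s\Psi_hy_0\|\|Zy\|$.

For $h\ne0$, the symmetric part of $L_h$ has trace zero and norm at most one. Applying (i) to its eigenvectors gives $\operatorname{tr}(L_hR_s^\circ)/N=O_*(\varepsilon)$. This proves the formula in (iii), in probability and in mean, with $\bar m$ in place of $m$.

Apply that formula to $w=\nu_j$ and sum with weights $t_j/N$. Together with (i), this gives
$$s\bar m+\frac1N\sum_j\frac{t_j\bar m}{1+t_j\bar m}\to1.$$
The left side of (2.2) is strictly increasing in $m$, so $\bar m\to m(s)$. ∎

*Proof of Lemma 2.4.* (i) By (2.2), $sm(s)\to1$ as $s\to\infty$. Convergence of the transforms therefore gives a limiting probability law $F$, and (2.2) extends analytically to $\mathbb C\setminus(-\infty,0]$. If $F(\{0\})>0$, then $m(s)\to\infty$ as $s\downarrow0$, and (2.2) gives $F(\{0\})=1-H(0,\infty)$.

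(ii) Since $sD_{ab}(s)\to0$ as $s\to\infty$, any solution of (2.3) has mean zero. By Cauchy–Schwarz, the supremum is at most $J_{ab}$.

Conversely, suppose the supremum is finite. The Riesz theorem provides $h$, with squared norm equal to the supremum, satisfying (2.3) at the positive integers. Both sides of (2.3) are bounded and analytic on $\operatorname{Re}s>1/2$, where $\operatorname{Re}m>0$. The integers violate the Blaschke condition, so (2.3) holds for all $s$. ∎

The same uniqueness argument shows that the functions $1/(x+n)$ span a dense subspace of $L^2(F)$.

We now add the signal. Put $w_a=\sqrt{N/2}\,\omega_a$ and $Y=X+\sum_au_aw_a^\top$, where the $u_a\in\mathbb R^N$ are deterministic and bounded in norm. In (2.1), they are the sinusoids multiplied by $\sqrt{2/N}$. Let $\Pi$ be either the identity or the centring projection, and define
$$R_s=(\Pi YY^\top\Pi/N+s)^{-1},\qquad e=\max_a\frac{w_a^\top(\Sigma+1)^{-1}w_a}N,\qquad P_s=\sum_{a,b}\frac{w_a^\top\tilde R_sw_b}N\,\Pi u_au_b^\top\Pi .$$
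Normalized traces of $R_s$ and $R_sR_{s'}$ differ from their noise versions by $O(1/N)$, because the perturbation has bounded rank.

**Lemma A.3.** *Let $\mathcal V\subset\operatorname{ran}\Pi$ be deterministic, of bounded dimension, and contain all $\Pi u_a$. Put $\mathcal V'=\mathcal V+\ker\Pi$. As bilinear forms on $\mathcal V$,*
$$R_s-g_s=-g_sP_s(\phi_s+P_s)^{-1}+O_*(\varepsilon).\tag{A.2}$$
*If $e\le N^{-1/3}$, then*
$$R_s-g_s=-sg_s^2(P_s+\eta_s)+O_*(N^{-1/2}),\tag{A.3}$$
*where $\eta_s(v_a,v_b)=(\xi_a^\top B_{s,\mathcal V'}\xi_b-\delta_{ab}\operatorname{tr}B_{s,\mathcal V'})/N$.*

*Proof.* Let $V$ be the matrix of basis vectors of $\mathcal V$. Block inversion gives
$$V^\top R_sV=s^{-1}\bigl(I+V^\top Y\tilde R_{s,\mathcal V'}Y^\top V/N\bigr)^{-1}.$$
Let $x$ be any removed noise row. By Lemma A.1, uniformly over $w$ in the span of the $w_a$,
$$x^\top\tilde R_{s,\mathcal V'}w/N=O_*(\varepsilon)\,(w^\top\tilde R_{s,\mathcal V'}w/N)^{1/2}.$$
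This bounds the cross terms between signal and noise. By the Woodbury identity, it also shows that replacing $\tilde R_{s,\mathcal V'}$ by $\tilde R_s$ in the signal term causes a relative error $O_*(\varepsilon^2)$.

Hence the matrix being inverted equals $(\phi_s+P_s)^{1/2}\{I+O_*(\varepsilon)\}(\phi_s+P_s)^{1/2}$, which gives (A.2). If $e\le N^{-1/3}$, it equals $\phi_s+P_s+\eta_s+O_*(N^{-1/2})$. Since $\|P_s\|\le Ce$, a first-order expansion gives (A.3). ∎

## Appendix B: Proof of Theorem 3.1

The rank of $G$ is $\min(p,N)+O(1)$. By Lemma 2.4(i), $\hat\tau/\tau$ therefore lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Only boundedly many powers of two are then possible. Treating each separately and rescaling, we may assume $\hat\tau=\tau=1$, so that $f_n(G)=R_n$.

Put $\Lambda=Ne^2$. All statements below hold with probability tending to one.

**The preliminary step.** By (A.2), $Q(\{\theta\})\le CK^2\{\min(\Lambda,N)+\log N\}$ on the whole grid. Under (W), $\Lambda=O(\log N)$, so Step 1 is not used.

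Sinusoids whose frequencies are at distance $x$ have normalized inner product $O\{1/(Nx)\}$. If $\theta$ is at least $\Delta$ from every true frequency, its sinusoids are thus within $O(N^{-1/2})$ of the kernel of $P_n$. For such $\theta$, (A.2) gives $Q(\{\theta\})\le CK^2\log N$.

Now assume (S), and let $\theta$ be the grid point nearest to $\theta_k$. By Lemma A.2(iii), the trace of $P_1$ on its two sinusoids is at least $ce$. Since $P_1(\phi_1+P_1)^{-1}\ge P_1/(C+Ce)$, we obtain $Q(\{\theta\})\ge c\min(\Lambda,N)$.

If Step 1 is used, these bounds force $\min(\Lambda,N)\gg(\log N)^{3/2}$. It then returns exactly one frequency near each $\theta_k$, and no others. If it is not used, then $\Lambda\le C(\log N)^2$. We assume this bound from now on.

**The noise.** Put $p_{ab}=(ng_n^2\,w_a^\top\tilde R_nw_b/N)_{n\le K}$ and
$$T^\circ(u,v)=-\sum_{a,b}(u^\top u_a)(v^\top u_b)\,p_{ab}.$$
Let $\mathcal N(\Theta)$ be $Q(\Theta)^{1/2}$ computed with $T-T^\circ$ in place of $T$. We claim that, over any deterministic family of at most $N^q(\log N)^C$ sets, with $q\ge0$,
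$$\max_\Theta\mathcal N(\Theta)\le\sqrt{2q\log N}+O_p(K).\tag{B.1}$$

Since $|T|_*\le\sqrt K|T|$, the remainder in (A.3) and the errors $\hat m_n-g_n$ contribute $O_p(K)$. For the main term, condition on the rows outside $\mathcal V'$. Let $B'_n=ng_n^2B_{n,\mathcal V'}$, with $g_n$ computed from those rows; this changes $g_n$ by $O(1/N)$. By Lemma A.2(ii), the matrix $C'=(\operatorname{tr}B_n'B_{n'}'/N)$ equals $\hat C+O_*(\varepsilon)$ entrywise. We may thus use $C'$ in $|\cdot|_*$, with relative error $O(K^2\varepsilon)$.

The norm of the main term is now a supremum of quadratic forms in the $\xi_a$. It is taken over symmetric arrays with $\sum_{a,b}\alpha_{ab}^\top(C'+K^{-1}I)\alpha_{ab}=1$. For each array, the block operator $(\sum_n\alpha_{ab,n}B_n')_{a,b}$ has Hilbert–Schmidt norm at most $\sqrt N$ and operator norm at most $CK$. By (A.1), the normalized form exceeds $\sqrt{2x}+CKx/\sqrt N$ with probability at most $e^{-x}$.

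A net of mesh $1/\log N$ has at most $e^{CK^2}$ points. Taking $x=q\log N+C_1K^2$ with $C_1$ large proves (B.1).

**No false frequencies.** Call a candidate *near* if it is within $(\log N)^3/N$ of a true frequency. Suppose $\Theta$ consists of a near part $\Theta_0$ and $q\ge1$ other points. There are at most $N^q(\log N)^C$ such sets.

Extend a basis for $\Theta_0$ to a basis for $\Theta$. The added vectors have inner products $O((\log N)^{-3})$ with every $u_a$. Thus $T^\circ$ contributes $O(K\sqrt\Lambda/(\log N)^3)=o(1)$ to the norm of the added blocks. By (B.1),
$$Q(\Theta)-Q(\Theta_0)\le2q\log N+O_p(K\sqrt{\log N})<(2+1/K)\,q\log N.$$
So $\hat\Theta$ contains only near points. By separation, they correspond to distinct true frequencies. Let $\hat S$ be the set of their indices.

**No missing frequencies.** Write $a\in S$ when $\lceil a/2\rceil\in S$, and put $Q^\circ(S)=\frac N2\sum_{a,b\in S}|p_{ab}|_*^2$.

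Consider a near set $\Theta$ with index set $S$. The matrix $(v_a^\top u_b)_{a,\,b\in S}$ has norm at most $1+O(N^{-1/2})$, and the other inner products are $O(N^{-1/2})$. For the nearest grid points, this matrix is within $O(1/\log N)$ of an orthogonal one. Hence (B.1) with $q=0$ gives
$$Q(\Theta)\le Q^\circ(S)+o_p(\Lambda+\log N),$$
with equality for the nearest grid points.

Under (W), Lemma A.2(iii) and polarization give $p_{ab,n}/\varepsilon\to D_{ab}(n)$ for each $n$. For every fixed $\alpha$,
$$|p_{ab}|_*^2\ge\frac{(\alpha^\top p_{ab})^2}{\alpha^\top\hat C\alpha+|\alpha|^2/K}.$$
By Lemma 2.4(ii), $N|p_{ab}|_*^2/\log N$ eventually exceeds any number below $J_{ab}$.

Suppose that a self-supporting set $S$ is not contained in $\hat S$. Applying (3.2) with $S_0=S\cap\hat S$ gives
$$Q^\circ(\hat S\cup S)-Q^\circ(\hat S)\ge(2|S\setminus\hat S|+c)\log N.$$
The nearest grid points for $\hat S\cup S$ then give a smaller value of (3.1) than $\hat\Theta$, a contradiction. Under (S), adding any missing index raises $Q^\circ$ by at least $c\Lambda\gg\log N$, which gives the same contradiction. ∎

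## Appendix C: Proof of Theorem 4.2

Now $Z$ has independent standard Gaussian columns $z_j$, and $G=YY^\top/N$. We use the following laws of $G$.

- $\mathbb P_0$ is the law without signal.
- $\mathbb P_U$, for an orthonormal frame $U=(u_a)$, is the law when $Y=X+\sum_au_aw_a^\top$.
- $\mathbb P_{U_S}$ is the average of $\mathbb P_U$ over uniform completions of the subframe $U_S=(u_a)_{a\in S}$.

### C.1 Three lemmas

**Lemma C.1.** *Let $y$ stack a bounded number of vectors obtained from independent standard Gaussian vectors in $\mathbb R^N$ by Gram–Schmidt. We also allow two groups to be orthonormalized against a common first group, but not against each other. If $\mathbf B$ is symmetric, with $\|\mathbf B\|=o(1)$, $\operatorname{tr}\mathbf B=O(1)$ and $\|\mathbf B\|_{HS}^2=O(\log N)$, then*
$$\mathbb E\exp(Ny^\top\mathbf By/2)\le N^{o(1)}\exp(\|\mathbf B\|_{HS}^2/4).$$

*Proof.* Write the Gaussian vectors as $\xi_a=\sum_by_b\mathsf R_{ba}$. The array $\mathsf R$ is independent of $y$, and $\mathbb E\,\mathsf R_{ba}\mathsf R_{b'a'}=N\delta_{ab}\delta_{a'b'}+O(1)$. Thus $\mathbb E(\xi^\top\mathbf B\xi\mid y)=Ny^\top\mathbf By+o(1)$. By Jensen's inequality, the expectation is at most $e^{o(1)}\det(I-\mathbf B)^{-1/2}$. Expanding the logarithm gives the result. ∎

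The next proof adapts an argument of Klartag and Regev (2011) for the sphere.

**Lemma C.2.** *Fix $k$, and let $(V,V')$ be a uniform orthonormal $2k$-frame in $\mathbb R^n$, split into halves. If $0\le f,f'\le n^C$ have means at most one, then $\mathbb Ef(V)f'(V')\le1+o(1)$, uniformly in $f$ and $f'$.*

*Proof.* Given their spans, the two frames are independent. We may therefore take $f,f'$ to be functions on the Grassmannian.

For $n>2k$, its $L^2$ space is the orthogonal sum of spaces indexed by partitions $\kappa$ with at most $k$ parts. On each of them, the Laplacian has eigenvalue $\ell_\kappa=\sum_i2\kappa_i(2\kappa_i+n-2i)$. Averaging over orthogonal $k$-planes, which is the Funk transform, has eigenvalue
$$(-1)^{|\kappa|}\prod_{i=1}^k\prod_{l=0}^{\kappa_i-1}\frac{k-i+1+2l}{n-k-i+1+2l}$$
(James and Constantine, 1974; Ólafsson, Pasquale and Rubin, 2013). For fixed $j$, this is $O(n^{-j})$ uniformly over $|\kappa|\ge j$.

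The Ricci curvature is $n-2$. Hypercontractivity (Bakry, Gentil and Ledoux, 2014, Chapter 5) thus gives $\|f_\kappa\|_q\le(q-1)^{\ell_\kappa/(2n-4)}\|f_\kappa\|_2$ for $q\ge2$, where $f_\kappa$ is the component of $f$.

Take $q=\log n$. Then $\|f\|_{q/(q-1)}\le C$, and Hölder's inequality applied to $\|f_\kappa\|_2^2=\langle f,f_\kappa\rangle$ gives $\|f_\kappa\|_2\le(\log n)^{C_\kappa}$. So each fixed $\kappa\ne0$ contributes $o(1)$. All $\kappa$ with $|\kappa|\ge j$ together contribute $O(n^{C-j})$, which is $o(1)$ for large $j$. ∎

The third lemma uses the averaging idea of Shnirelman (1974). For real $\beta_j$, put
$$M=\frac1N\sum_j\beta_j(z_jz_j^\top-I).$$

**Lemma C.3.** *Suppose $|\beta_j|\le L$, $\beta_j=0$ unless $\delta\le t_j\le L$, and $N^{-1}\sum_j\beta_jt_j\delta_{t_j}\to A$. Then $J(A)\le\limsup N^{-1}\sum_j\beta_j^2$. Moreover, for every $c>0$, w.o.p. under $\mathbb P_0$, every orthonormal eigenbasis $(v_i)$ of $G$ satisfies*
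$$\frac1N\sum_i(v_i^\top Mv_i)^2\le J(A)+c.$$

*Proof.* Let $z=x+\mathrm i\eta$ with $0<\eta\le1$. Write $R=(G-z)^{-1}$ and $m=m(-z)$.

For $j\ne j'$ in the support of $\beta$, put $V=(z_j,z_{j'})/\sqrt N$ and $\mathsf T=\operatorname{diag}(t_j,t_{j'})$. Let $\mathsf g=V^\top R'V$, where $R'$ is the resolvent with these two columns omitted. Then
$$V^\top RV=(I+\mathsf g\mathsf T)^{-1}\mathsf g,\qquad(I+\mathsf g\mathsf T)^{-1}=I-V^\top RV\mathsf T.$$
The second matrix has bounded moments, as does $\sqrt N\mathsf g_{12}$. Also $\mathsf g\to mI$ in probability, and $N\mathbb E|\mathsf g_{12}|^2\to\Phi_0:=\operatorname{Im}m/\eta$. Hence, uniformly in $j$ and $j'$,
$$\frac{z_j^\top Rz_j}N-\frac m{1+t_jm}\to0\ \text{in }L^2,\qquad N\mathbb E\Bigl|\frac{z_j^\top Rz_{j'}}N\Bigr|^2=\frac{\Phi_0}{|1+t_jm|^2|1+t_{j'}m|^2}+o(1).$$

The first relation gives $\operatorname{tr}(RM)/N\to-D(-z)$, where $D$ is formed from $A$. This also holds for negative real $z$. Since $\mathbb E\|M\|_{HS}^2=(1+1/N)\sum\beta_j^2$, Cauchy–Schwarz and the Riesz theorem give the bound on $J(A)$. Let $h$ solve (2.3) for $A$.

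Put $\Phi(z)=\operatorname{tr}(RMR^*M)/N$. Expanding $M$ and using both relations gives
$$\mathbb E\Phi(z)=\frac1N\sum_j\frac{\beta_j^2|m|^2}{|1+t_jm|^2}+\frac{\Phi_1^2}{\Phi_0}+o(1),\tag{C.1}$$
where
$$\Phi_1=\Phi_0\lim\frac1N\sum_j\beta_j\bigl(|1+t_jm|^{-2}-1\bigr)=-\frac{\operatorname{Im}D(-z)}\eta=\int\frac{h(y)F(dy)}{|y-z|^2}.$$
Dividing (2.2) by $m$ and taking imaginary parts gives
$$\int\frac{t^2|m|^2}{|1+tm|^2}H(dt)\le1.\tag{C.2}$$
So the first term of (C.1) is asymptotically at most $L^2/\delta^2$, whatever $z$ is. By Cauchy–Schwarz, the second is at most $\int h^2(y)|y-z|^{-2}F(dy)$.

Replacing one row of $Z$ changes $R$ and $M$ by matrices of rank at most two, and $\|M\|$ has bounded moments. Burkholder's inequality then gives $\|\Phi(z)-\mathbb E\Phi(z)\|_q=O(N^{-1/2})$ for every $q$. The same holds for $\operatorname{tr}R/N$. For fixed $\eta$, both functions are w.o.p. Lipschitz in $x$, so these bounds hold w.o.p. uniformly on compact sets.

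Let $l_i$ be the eigenvalues of $G$. Direct integration gives
$$\frac\eta\pi\int\Phi(x+\mathrm i\eta)\,dx=\frac1N\sum_{i,i'}\frac{4\eta^2(v_i^\top Mv_{i'})^2}{(l_i-l_{i'})^2+4\eta^2}\ge\frac1N\sum_i(v_i^\top Mv_i)^2.$$
The range $|x|\le x_0$ contributes at most $J(A)+Cx_0\eta+o(1)$. On its complement, use $|\Phi|\le\|M\|^2\operatorname{tr}(RR^*)/N$. This contributes arbitrarily little for large $x_0$, uniformly in $\eta\le1$, because $F$ is a probability law. Choose $x_0$ first and then $\eta$. ∎

### C.2 The bound at known frequencies

**Proposition C.4.** *For any set $S$, if $\mathbb P_0(\mathcal E_N)\le N^{-q}$ with $q>\mathcal I(S)/4$, then $\mathbb P_{U_S}(\mathcal E_N)\to0$.*

*Proof.* Fix a small $\delta>0$ that is not an atom of any $A_{aa}$. Let $w_a'$ keep only the coordinates of $w_a$ with $t_j\ge\delta$. Primes denote laws and information for these truncated curves.

**Step 1: the truncated curves.** Multiplying coordinate $j$ of all the curves by a common sign does not change the law of $G$. We choose these signs at random, as in Ingster and Suslina (2003). With $b_j=(w'_{aj}/\sqrt{t_j})_a$, the likelihood ratio of $Z$ is
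$$\mathcal L=\prod_j\cosh(b_j^\top U^\top z_j)\,e^{-|b_j|^2/2}.$$
There are $O(N)$ factors. By Assumption 4.1, $\max|b_j|^2=O(N^{-c})$ and $\sum|b_j|^4=O(\log N)$. Hence $\mathbb E_0\mathcal L^2=\prod\cosh|b_j|^2\le N^C$. Events that hold w.o.p. without signal therefore also hold w.o.p. with it.

Let $\mathbf W$ have blocks $W_{ab}=N^{-1}\sum_jb_{aj}b_{bj}(z_jz_j^\top-I)$. W.o.p.,
$$\|\mathbf W\|=O(N^{-c}),\qquad\operatorname{tr}W_{ab}=o(1),\qquad\|\mathbf W\|_{HS}^2=\sum_j|b_j|^4+o(1),$$
$$\sum_j(b_j^\top U^\top z_j)^4=3\sum_j|b_j|^4+o(1).$$
The first is a Gaussian norm bound. The others concern Gaussian polynomials of degree at most four with variance $O(N^{-c})$. Expanding $\log\cosh x=x^2/2-x^4/12+O(x^6)$, we obtain w.o.p.
$$\log\mathcal L=\frac N2\sum_{a,b}u_a^\top W_{ab}u_b-\frac14\|\mathbf W\|_{HS}^2+o(1).\tag{C.3}$$

Express the blocks in an eigenbasis of $G$. Write the result as $\mathbf D+\mathbf E$, where $\mathbf D$ keeps the diagonals of the blocks with $a,b\in S$. We claim that, for every $c>0$, w.o.p.
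$$\|\mathbf D\|_{HS}^2\le\{\mathcal I'(S)+c\}\log N.\tag{C.4}$$
Apply Lemma C.3 to $\beta_j=b_{aj}b_{bj}/\varepsilon$, restricted to $t_j\le L$ and $|\beta_j|\le L$. By Assumption 4.1 and the same polynomial concentration, the omitted part of $W_{ab}$ has squared Hilbert–Schmidt norm at most $c_L\log N$, where $c_L\to0$. By the first assertion of Lemma C.3, the corresponding functions $h$ are Cauchy in $L^2(F)$ as $L\to\infty$. Their limit solves (2.3) for $A'_{ab}$. This proves (C.4).

Without signal, $Z$ has the law of $O\sigma\hat Z$. Here $\hat Z$ is $Z$ in the eigenbasis of $G$, $O$ is Haar orthogonal, $\sigma$ is a diagonal matrix of random signs, and the three are independent. In this representation, $G$ does not depend on $\sigma$.

Put $y_a=O^\top u_a$. Average the exponential of the two main terms of (C.3) over $\sigma$ and over $(y_a)_{a\notin S}$. The result is
$$\bar{\mathcal L}=e^{Ny^\top\mathbf Dy/2-\|\mathbf D\|_{HS}^2/4}\,\mathsf U,\qquad\mathsf U=\mathbb E_{\sigma,(y_a)_{a\notin S}}\,e^{Ny^\top\sigma\mathbf E\sigma y/2-\|\mathbf E\|_{HS}^2/4}.$$
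For $0<\kappa\le1$, use $\mathsf U^{1+\kappa}\le1+\mathsf U^2$. Write $\mathsf U^2$ with two conditionally independent copies, and apply Lemma C.1. For $\hat Z$ satisfying the bounds above, this gives
$$\mathbb E(\bar{\mathcal L}^{1+\kappa}\mid\hat Z)\le N^{o(1)}e^{\kappa(1+\kappa)\|\mathbf D\|_{HS}^2/4}\Bigl\{1+\mathbb E_\sigma\exp\Bigl(\frac12\sum_{i\ne i'}\sigma_i\sigma_{i'}\sum_{a,b\in S}(E_{ab})_{ii'}^2\Bigr)\Bigr\}.$$
The matrix of this last sign chaos has Hilbert–Schmidt norm at most $C\|\mathbf W\|\|\mathbf W\|_{HS}=o(1)$. By the Hanson–Wright inequality, the expression in braces is bounded. Hölder's inequality now yields
$$\limsup_N\frac{\log\mathbb P'_{U_S}(\mathcal E_N)}{\log N}\le\kappa\Bigl\{\frac{\mathcal I'(S)}4-\frac q{1+\kappa}\Bigr\}.\tag{C.5}$$
In the second case of Assumption 4.1, nothing was truncated, and a small $\kappa$ finishes the proof. Assume the first case from now on.

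**Step 2: continuity of the information.** Since $H(0,\infty)=\infty$, (C.2) shows that $m$ is bounded on the upper half-plane in $z$. Moreover,
$$\operatorname{Im}\frac{m^2}{1+tm}=\operatorname{Im}m\;\frac{2\operatorname{Re}m+t|m|^2}{|1+tm|^2}.$$
So for small $\delta$, $|\operatorname{Im}(D_{ab}-D'_{ab})|\le c_\delta\operatorname{Im}m$, where $c_\delta=C|A_{ab}|([0,\delta))\to0$.

Apply the Herglotz representation to $c_\delta m\pm(D_{ab}-D_{ab}')$. It shows that $D_{ab}-D'_{ab}$ is the transform of a measure whose density with respect to $F$ is bounded by $c_\delta$. Hence $\mathcal I'(S)\to\mathcal I(S)$ as $\delta\to0$. For a suitable fixed $\kappa$, the right side of (C.5) is thus negative and bounded away from zero, uniformly for small $\delta$.

**Step 3: restoring the omitted coordinates.** Write $w_a''=w_a-w_a'$. There is $\eta=\eta(\delta)\to0$ such that, for large $N$,
$$\sum_a\|w_a''\|^2\le\eta N\varepsilon,\qquad\sum_{t_j<\delta}d_j^2\le\eta\log N.$$
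We prove that, uniformly over events $\mathcal E$, and with $C$ independent of $\delta$,
$$\mathbb P_U(\mathcal E)\le o(1)+C\sqrt\eta+N^{C\sqrt\eta}\,\mathbb P'_U(\mathcal E)^{1/2}.\tag{C.6}$$

By rotation, take the $u_a$ to be the first $d=2r_0$ coordinate vectors. Let $x_a$ be the first $d$ noise rows, and let $X_-$ consist of the others. Give the omitted coordinates random signs $\sigma_j$. Given $X_-$, the matrix $G$ depends on the rows $y_a=x_a+w_a'+w_a''$ only through $X_-y_a$ and $\langle y_a,y_b\rangle$. We reproduce these quantities by changing other coordinates.

Fix a block of $3N$ coordinates whose $t_j$ lie in a compact subset of $(0,\infty)$ not depending on $\delta$, and take $\delta$ below this subset. Let $X_*$ be the corresponding part of $X_-$. Its singular values are w.o.p. at least $c\sqrt N$. Put
$$k_a=X_*^+X_-w_a'',\qquad y_a'=x_a+w_a'+k_a,$$
where $X_*^+$ is the pseudoinverse. Then $X_-y_a'=X_-y_a$, and $\|k_a\|^2\le C\eta N\varepsilon$ with probability tending to one.

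The inner products of $x_b$ with $w_a''$ and $k_a$ are $O_p(\sqrt{N\varepsilon})$. The part of $w_b'$ in the block has squared norm $O(N\varepsilon)$. Thus, with probability tending to one,
$$\Upsilon=(\langle y_a,y_b\rangle-\langle y_a',y_b'\rangle)_{a,b}\quad\text{satisfies}\quad\|\Upsilon\|\le C\sqrt\eta\,N\varepsilon.$$

Let $\Xi$ be the $n\times d$ matrix of projections of the $y_a'$ on $\ker X_*$, where $n=2N+d$. Both $k_a$ and $w_a''$ are orthogonal to this kernel, so $\Upsilon$ does not involve $\Xi$. Given all other variables, the columns of $\Xi$ are independent Gaussian vectors. They have a common covariance $cI\le C_*\le CI$, and a mean matrix $\Xi_0$ of norm $O(\sqrt N)$ with probability tending to one.

Replace $\Xi$ by $\Xi\mathsf K$, where
$$\mathsf K=(\Xi^\top\Xi)^{-1/2}(\Xi^\top\Xi+\Upsilon)^{1/2}.$$
The modified rows $y_a'$ produce exactly the same $G$ as the rows $y_a$. In polar coordinates, this map keeps the frame and translates $\Xi^\top\Xi$. It is therefore injective, with Jacobian $(\det\mathsf K)^{n-d-1}$.

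With probability tending to one, $cNI\le\Xi^\top\Xi\le CNI$ and $\|\mathsf K-I\|\le C\sqrt\eta\,\varepsilon$. Also $\Xi^\top C_*^{-1}(\Xi-\Xi_0)=nI+O_p(\sqrt N)$. For the conditional density $\pi$ of $\Xi$, the terms $n\operatorname{tr}(\mathsf K-I)$ cancel in
$$\log\frac{\pi(\Xi)}{\pi(\Xi\mathsf K)(\det\mathsf K)^{n-d-1}}=O_p(\sqrt N\varepsilon)+O(N\|\mathsf K-I\|^2)\le C\eta\log N.$$
By change of variables, $\mathbb P_U(\mathcal E)\le o(1)+N^{C\eta}\,\mathbb P(\text{the rows }y_a'\text{ produce }\mathcal E)$.

It remains to remove the shifts $k_a$, which are linear in $\sigma$. Given $X_-$, the likelihood ratio of $(y_a')$ with respect to $(x_a+w_a')$ has second moment $\mathbb E\exp(\sigma^\top\mathsf B\sigma')$, where $\sigma'$ is an independent copy of $\sigma$ and
$$0\le\mathsf B\le\frac CN\sum_a\operatorname{diag}(w_a'')X_-^\top X_-\operatorname{diag}(w_a'').$$
The right side has operator norm $O_p(\max d_j+N^{-1}\sum d_j)=o_p(1)$, with sums over $t_j<\delta$. Its expected squared Hilbert–Schmidt norm is at most
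$$C\Bigl\{N^{-1}\Bigl(\sum d_j\Bigr)^2+\sum d_j^2\Bigr\}\le C\eta\log N.$$
When $\|\mathsf B\|^2\le1/2$, comparison with Gaussian variables gives
$$\mathbb E\exp(\sigma^\top\mathsf B\sigma')\le\det(I-\mathsf B^2)^{-1/2}\le\exp\|\mathsf B\|_{HS}^2.$$
Markov's inequality and Cauchy–Schwarz now give (C.6).

Finally, average (C.6) over completions of $U_S$ and insert (C.5). Let $N\to\infty$ and then $\delta\to0$. ∎

**Proposition C.5.** *Let $S\subset S'$. If $\mathbb P_{U_S}(\mathcal E_N)\le N^{-q}$ with $q>\{\mathcal I(S')-\mathcal I(S)\}/4$, then $\mathbb P_{U_{S'}}(\mathcal E_N)\to0$.*

*Proof.* Fix $c>0$. Approximate each $h_{ab}$ in $L^2(F)$ by a finite combination $f_{ab}=f_{ba}$ of the functions $1/(x+n)$. For $a,b\in S$, let $\mathbf B$ have blocks
$$B_{ab}=\varepsilon\{f_{ab}(G)-N^{-1}\operatorname{tr}f_{ab}(G)\,I\}.$$
Consider the event
$$\mathcal A=\Bigl\{N\sum_{a,b\in S}u_a^\top B_{ab}u_b\ge(\mathcal I(S)-c)\log N,\quad\|\mathbf B\|_{HS}^2\le(\mathcal I(S)+c)\log N\Bigr\}.$$
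By (A.3), Lemma A.2 and (2.3), $\mathbb P_{U_S}(\mathcal A)\to1$ if the approximation is close enough. Lemma C.1, applied given the eigenvalues, shows that $\mathbb P_0(\mathcal A)\le N^{-\mathcal I(S)/4+c}$.

Choose $\ell=d\mathbb P_0/d\mathbb P_{U_S}$ invariant under the rotations fixing $U_S$, with $\ell=\infty$ on the singular part. The two bounds on $\mathcal A$ imply that
$$\mathcal A'=\{\ell\le N^{-\mathcal I(S)/4+2c}\}$$
has $\mathbb P_{U_S}$-probability tending to one. By invariance, its $\mathbb P_{U_{S'}}$-probability is the same. Since $\mathbb P_0(\mathcal E_N\cap\mathcal A')\le N^{-q-\mathcal I(S)/4+2c}$, Proposition C.4 applies to $S'$ when $c$ is small. ∎

### C.3 Unknown frequencies

Let $S$ be the maximizer in the theorem; we may assume $S^c\ne\emptyset$. Since $S$ has largest cardinality, there is $c\in(0,1)$ such that
$$\{\mathcal I(S\cup S_1)-\mathcal I(S)\}/4<|S_1|-c\quad\text{for all nonempty }S_1\subset S^c.\tag{C.7}$$

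Fix $U_S$, and write $\mathbb P=\mathbb P_{U_S}$. Let $L_U$ be the density of the absolutely continuous part of $\mathbb P_U$ with respect to $\mathbb P$. Choose it equivariantly under the compact group of rotations fixing $U_S$.

Let $L_{U,S_1}$ be the average of $L_U$ over the columns outside $S\cup S_1$. Then $\mathbb EL_{U,S_1}\le1$, and $L_{U,\emptyset}\le1$ almost surely. Put
$$\tilde L_U=L_U\prod_{\emptyset\ne S_1\subset S^c}\mathbf 1\{L_{U,S_1}\le N^{|S_1|-c}\}.$$
Each excluded event has $\mathbb P$-probability at most $N^{c-|S_1|}$, and is invariant under the rotations fixing $U_{S\cup S_1}$. By (C.7) and Proposition C.5, its $\mathbb P_U$-probability tends to zero. The same holds for the singular part. Hence $\mathbb E\tilde L_U\to1$.

Let $U,U'$ be the Fourier frames of two independent draws of $(\theta_k)_{k\notin S}$. Suppose the draws agree exactly on $S_1$, which has probability $O(N^{-|S_1|})$. Their other columns are then mutually orthogonal.

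By invariance of $\mathbb P$, we may apply a common Haar rotation fixing $U_S$ to both frames. Condition on $G$ and on the shared columns. Lemma C.2, applied to $\tilde L_U/\max(1,L_{U,S_1})$, gives
$$\mathbb E\tilde L_U\tilde L_{U'}\le\begin{cases}1+o(1),&S_1=\emptyset,\\ 3N^{|S_1|-c},&S_1\ne\emptyset.\end{cases}$$
For $S_1=S^c$, this follows directly from the truncation.

The average of $\tilde L_U$ over the frequencies thus has mean $1-o(1)$ and second moment at most $1+o(1)$. It converges to one in $L^1(\mathbb P)$. Since $\mathbb P_U\ge\tilde L_U\mathbb P$,
$$\|\mathbb E_\theta\mathbb P_{U(\theta)}-\mathbb P_{U_S}\|_{TV}\to0.\tag{C.8}$$

It remains to identify model (b). Its data matrix can be written as
$$X+\sum_{a\in S}u_aw_a^\top+N^{-1/2}\sum_{a\notin S}\xi_aw_a^\top,$$
with independent standard Gaussian vectors $\xi_a\in\mathbb R^N$. Apply Gram–Schmidt to the vectors $N^{-1/2}\xi_a$, starting from $U_S$. This produces a uniform completion $U$, and coefficients independent of it. The data matrix becomes
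$$X+\sum_au_a\Bigl(\sum_b(\Omega_N)_{ab}w_b\Bigr)^\top,\qquad\Omega_N=I+O_p(N^{-1/2}).$$

Given $\Omega_N$, models (a) and (b) are therefore the two laws in (C.8), for the transformed curves. Every deterministic sequence $\Omega_N\to I$ preserves the assumptions and the information. So (C.8) holds uniformly on $\|\Omega_N-I\|\le N^{-1/4}$, and integration over $\Omega_N$ proves the total variation statement.

If an inequality in (3.2) is strictly reversed for the full set, that set is not a maximizer. Then $|S|<r_0$, and the two models have different numbers of periodicities. ∎

## Appendix D: Proof of Corollary 5.1

With $\tau=\lambda N^{-\gamma}$, Assumption 2.1 holds with $H(t,\infty)=t^{-1/\gamma}$. Pass to a subsequence along which the phases converge. Summation by parts in (5.1) then gives (W), with
$$A_{ab}(dt)=x_ax_b\,g\,t^{-g}dt,\qquad x_{2k-1}^2+x_{2k}^2=\varrho_k.$$
Also
$$d_j\le C\varepsilon(j/N)^{\chi-1}\min\{1,(j/N)^{-2\gamma}\},$$
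which gives Assumption 4.1 because $1/2<\chi<\gamma$. A beta integral gives $D_{ab}=x_ax_bC_gm^{1+g}$.

By (C.2), $m$ is bounded, so $F$ has the bounded density $\operatorname{Im}m_x/\pi$. As functions of $z=-s$, both $m$ and $m^{1+g}$ lie in the Hardy space $H^2$ of the upper half-plane. Each is thus the Stieltjes transform of $\pi^{-1}$ times its boundary imaginary part.

The equation $sm+C_{1/\gamma}m^{1/\gamma}=1$ excludes negative real values of $m_x$. Hence $\operatorname{Im}m_x^{1+g}$ vanishes wherever $\operatorname{Im}m_x$ does, and (2.3) is solved by
$$h_{ab}=-x_ax_bC_g\,\frac{\operatorname{Im}m_x^{1+g}}{\operatorname{Im}m_x}.$$

To check square integrability, write $m_x=|m_x|e^{\mathrm i\psi}$ with $0<\psi<\pi$. The same equation gives
$$|m_x|\le\frac C{1+x},\qquad\sin\psi=C_{1/\gamma}|m_x|^{1/\gamma}\sin\{(1-1/\gamma)\psi\}.$$
Treating $\psi\le\pi/2$ and $\psi>\pi/2$ separately, we find
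$$\frac{(\operatorname{Im}m_x^{1+g})^2}{\operatorname{Im}m_x}\le C(1+x)^{-1-(2\chi-1)/\gamma}.$$
So $0<J<\infty$ and $I_{kl}=J\varrho_k\varrho_l$. Among sets of size $k$, the information is largest for the $k$ largest amplitudes. Theorems 3.1 and 4.2 now give the two conclusions.

Finally, let $\gamma=2$ and $\chi=1$, and put $w=(\pi/2)m_x^{1/2}$. Then $(4x/\pi^2)w^2-w+1=0$. On the support of $F$,
$$w=2e^{\mathrm i\psi}\cos\psi,\qquad x=\frac{\pi^2}{16\cos^2\psi},\qquad F(dx)=\frac4\pi\sin^2\psi\,d\psi,\qquad0<\psi<\frac\pi2.$$
Moreover, $C_g\operatorname{Im}m_x^{3/2}/\operatorname{Im}m_x=\operatorname{Im}w^3/\operatorname{Im}w^2=\sin3\psi/\sin\psi$. Therefore
$$J=\frac4\pi\int_0^{\pi/2}\sin^23\psi\,d\psi=1.\qquad∎$$
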